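# On the Sample Complexity of Next-Token Prediction: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Next-token predictors are trained by minimizing cross-entropy on dependent data. For order-$k$ Markov chains with bounded, Lipschitz logits, Yüksel and Flammarion (2025a) proved that the in-sample error of this procedure is inversely proportional to the number of tokens, up to logarithms. Their out-of-sample bound has an additional factor of the mixing time. We give a short, self-contained proof of both statements. It rests on a scalar inequality and on one supermartingale that is linear in the expected future error. The only tail bound it uses is Markov's inequality. The argument also removes two logarithmic terms, the stationarity assumption and the lower bound on the trajectory length. With one more lemma, it yields the fast rates under local mixing and under coupling that the same authors left open.

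## 1 INTRODUCTION

Language models learn by *next-token prediction*. With a context window of length $k$, the statistical task is to estimate a conditional law $p^\star$ from $N$ trajectories of $T$ tokens each, generated as

$$x_t\sim p^\star(\cdot\mid x_{t-k},\dots,x_{t-1}).$$

Yüksel and Flammarion (2025a), henceforth YF, analyze empirical risk minimization for this task. Their main result, Theorems 4.1 and 4.2, bounds the Kullback-Leibler error at the rate $1/NT$, first on the observed contexts and then on fresh ones.

Their proof of the first bound combines self-concordance, Freedman's inequality and peeling over the quadratic variation. The second bound adds a star-shaped enlargement of the class, localization, approximation by independent blocks, and Freedman's inequality again. We show that none of these tools is needed:

(i) We obtain the *in-sample* bound from the fact that probabilities sum to one. The scheme is classical, and we reduce its one analytic step to $\ln x\le x-1$.

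(ii) We obtain the *out-of-sample* bound from a one-step inequality for a linear potential, with no blocks, localization or variance estimate. This is the main simplification.

(iii) We deduce $1/NT$ versions of the two remaining theorems of YF, which were proved at the rate $1/\sqrt{NT}$.

The proofs, given in full in the appendix, do not rely on any cited result.

## 2 RELATED WORKS

Three lines of research bear on our argument.

**Next-token prediction.** The model and the theorems that we reprove are due to YF. Xu et al. (2026) treat misspecified classes through Bernstein and Freedman inequalities, with a per-token estimation error of order $1/N$. They also describe misspecified bounds of Yüksel and Flammarion (2025b), which we know only through that account. Kavian et al. (2026) prove information-theoretic bounds of order $1/\sqrt{NT}$ for Markovian data.

**Maximum likelihood estimation.** Applying Markov's inequality to the square root of a likelihood ratio is a classical way to bound Hellinger error (Barron and Cover, 1991; Zhang, 2006). It has been used for sequential data by Agarwal et al. (2020) and Foster et al. (2024). It is also known that Kullback-Leibler divergence is at most squared Hellinger distance times a factor logarithmic in the largest likelihood ratio (Birgé and Massart, 1998; Sason and Verdú, 2016). Our in-sample proof follows this route, and we claim no new principle for it. We only shorten the comparison of divergences, by symmetrizing.

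**Concentration for Markov chains.** Passing from observed to fresh contexts requires only a lower tail bound. Ziemann and Tu (2022) exploit this for the square loss, using an inequality of Samson (2000). That inequality is the closest precedent for our Lemma C.1; see also Chung et al. (2012) and Paulin (2015). Our proof combines two older devices: the multiplicative martingales of Donsker and Varadhan (1975), and expected future sums as in the Poisson equation method (Glynn and Ormoneit, 2002). The span of such sums, and its control by a diameter, are familiar in reinforcement learning (Bartlett and Tewari, 2009; Jaksch et al., 2010). We are not aware of an earlier appearance of our proof of Lemma C.1, or of Lemma D.1.

## 3 PRELIMINARIES

For a real function $h$ on a finite set, write $\operatorname{osc}(h)=\max h-\min h$. Centering $h$ at the midpoint of its range shows that any distributions $\mu,\nu$ satisfy

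$$|\mathbb E_\mu h-\mathbb E_\nu h|\le\|\mu-\nu\|_{\rm TV}\operatorname{osc}(h),\qquad\text{where }\|\mu-\nu\|_{\rm TV}=\tfrac12\|\mu-\nu\|_1.\tag{1}$$

### 3.1 Data generation process

The dictionary is $\mathcal D=[d]\cup\{\phi\}$, where the empty token $\phi$ is never generated. A context is an element $z\in\mathcal D^k$, listed from oldest token to newest. We write $za$ for the context obtained by dropping the oldest token of $z$ and appending $a$.

Each $\theta\in\Theta$ specifies logits $f_\theta:\mathcal D^k\to\mathbb R^d$ and probabilities

$$p_\theta(a\mid z)=\frac{e^{f_\theta(z)_a}}{\sum_{b\in[d]}e^{f_\theta(z)_b}},\qquad a\in[d].$$

The following assumptions are those of YF. They are in force throughout.

**Assumption 3.1.** *For some $B\ge1$, all $\theta$ and all $z$, $\|f_\theta(z)\|_\infty\le B$.*

**Assumption 3.2.** *For some $L\ge1$, all $\theta,\theta'$ and all $z$, $\|f_\theta(z)-f_{\theta'}(z)\|_2\le L\|\theta-\theta'\|$.*

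**Assumption 3.3.** *The true law is $p^\star=p_{\theta^\star}$ with $\theta^\star\in\Theta$.*

**Assumption 3.4.** *For some $\mathcal C(\Theta)\ge1$ and every $\epsilon\in(0,1]$, the set $\Theta$ contains an $\epsilon$-net of log-cardinality at most $\mathcal C(\Theta)\ln(e/\epsilon)$.*

### 3.2 Empirical risk minimization

A trajectory starts from a context $z_1$ with an arbitrary law and evolves by $x_t\sim p^\star(\cdot\mid z_t)$ and $z_{t+1}=z_tx_t$ for $t\in[T]$. The data are $N$ independent copies, indexed by $n$. Put

$$K_\theta(z)=\mathcal D_{\rm KL}\big(p^\star(\cdot\mid z)\,\|\,p_\theta(\cdot\mid z)\big).$$

The training loss, in-sample error and out-of-sample error are

$$\hat{\mathcal L}(\theta)=-\frac1{NT}\sum_{t,n}\ln p_\theta(x_t^{(n)}\mid z_t^{(n)}),\qquad
\tilde{\mathcal L}(\theta)=\frac1{NT}\sum_{t,n}K_\theta(z_t^{(n)}),\qquad
\mathcal L(\theta)=\frac1T\sum_{t}\mathbb E\,K_\theta(z_t),$$

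where the expectation is over a fresh trajectory. We let $\hat\theta\in\Theta$ be any estimator with $\hat{\mathcal L}(\hat\theta)\le\hat{\mathcal L}(\theta^\star)$. Every empirical risk minimizer qualifies.

### 3.3 Mixing time

The contexts form a Markov chain with transition matrix $P(z,za)=p^\star(a\mid z)$. Let $\mathcal X$ be the set of pairs of contexts that agree except possibly in their newest token.

**Definition 3.5.** *The mixing time $\tau_{\rm mix}(\epsilon)$ is the least $r\ge0$ such that $\|P^j(z,\cdot)-P^j(z',\cdot)\|_{\rm TV}\le\epsilon$ for all $j\ge r$ and all $z,z'$. The local mixing time $\tilde\tau_{\rm mix}(\epsilon)$ requires this only for $(z,z')\in\mathcal X$. We abbreviate $\tau_{\rm mix}=\tau_{\rm mix}(e^{-1})$.*

These are the mixing times of YF in matrix notation. They enter our proof through a single number.

**Definition 3.6.** *Write $V_mg=\sum_{j=0}^{m-1}P^jg$. The span of the chain is*

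$$\Gamma=\max\big\{\operatorname{osc}(V_mg)\;:\;1\le m\le T,\ g:\mathcal D^k\to[0,1]\big\}.$$

Thus $\Gamma$ measures how much the starting context can change an expected sum along the trajectory. Taking $m=1$ shows that $\Gamma\ge1$, and clearly $\Gamma\le T$.

## 4 SAMPLE COMPLEXITY OF NEXT-TOKEN PREDICTION

Fix any $N,T\ge1$ and $\delta\in(0,1)$, and set

$$\rho=\frac{\mathcal C(\Theta)\ln(eLNT)+\ln(2/\delta)}{NT}.$$

Each theorem below carries the number of the theorem of YF that it implies.

**In-sample error.** The first bound places no condition on the dynamics.

**Theorem 4.1.** *With probability at least $1-\delta/2$,*
$$\tilde{\mathcal L}(\hat\theta)\le34\,B\rho.$$

**Out-of-sample error.** Fresh contexts cost a factor of the span.

**Theorem 4.2.** *With probability at least $1-\delta$,*
$$\mathcal L(\hat\theta)\le110\,\Gamma B\rho\le220\,\tau_{\rm mix}B\rho.$$

**Remark 4.3.** The initial law is arbitrary and $T$ is unrestricted. Theorem 4.2 of YF assumes a stationary start and $T\gg\tau_{\rm mix}\ln eT$.

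**Local mixing.** The span is also controlled by the time needed to forget the newest token.

**Theorem 4.4.** *With probability at least $1-\delta$,*
$$\mathcal L(\hat\theta)\le110\max\{1,\,5\tilde\tau_{\rm mix}(1/T)\}\,B\rho.$$

**Learning without mixing.** The last result uses the coupling condition of YF in place of a mixing time.

**Assumption 4.5.** *For every pair $\big((x_1,\dots,x_k),(y_1,\dots,y_k)\big)\in\mathcal X$, the two continuations under $p^\star$ can be coupled so that*
$$\mathbb E\sum_{i=k}^{T+k}\mathbb 1(x_i\ne y_i)\le\eta(T).$$

The term $i=k$ forces $\eta(T)\ge1$.

**Theorem 4.6.** *Under Assumption 4.5, with probability at least $1-\delta$,*
$$\mathcal L(\hat\theta)\le440\,k^2\eta(T)\,B\rho.$$

## 5 DISCUSSION

**Comparison with the original bounds.** YF take $\delta<e^{-1}$ and state their bounds in terms of

$$\rho_0=\frac{\mathcal C(\Theta)}{NT}\ln(eLNT)\ln\frac1\delta.$$

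In that range $\rho\le3\rho_0$. Their Theorem 4.1 is the bound $\mathcal O(B\rho_0)$, and their Theorem 4.2 is the bound $\mathcal O\big(\tau_{\rm mix}(B+\ln d)\rho_0\ln eNT\big)$. Both follow, the second without $\ln d$ and $\ln eNT$.

**Dependency on the sample size.** Theorems 4.4 and 4.6 of YF have the form

$$\mathcal O\big(B\rho_0+M(B+\ln d)\sqrt{\rho_0}\big),$$

with $M=\tilde\tau_{\rm mix}(1/T)$ and $M=k\eta(T)$ respectively. YF ask whether the rate can be improved to $1/NT$, and our Theorems 4.4 and 4.6 show that it can. The second has $k^2$ in place of $k$, and we do not know whether this is necessary for the fast rate.

The original statements nevertheless follow in every regime. Since $\mathcal L\le4B$ by Equation (2) below, Theorem 4.2 gives

$$\mathcal L(\hat\theta)\le110B\min\{1,\Gamma\rho\}\le110B\sqrt{\Gamma\rho}.$$

Appendix D shows that $\sqrt\Gamma\le\sqrt5\,M$ in both cases when $T\ge2$. When $T=1$, we have $\Gamma=1$ and the term $B\rho_0$ suffices.

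**Comparison with other proofs.** The shortest alternative that we can assemble from the literature has three parts: a Hellinger bound for maximum likelihood, a comparison of divergences, and Samson's inequality. Appendices A and B reduce the first two to a few lines.

The third part carries the difficulty, since Samson's inequality is proved through couplings and a transportation-entropy inequality. Moreover, its constant can be of order $\tau_{\rm mix}^2$ when it is applied token by token. A linear dependence requires a further step, such as grouping tokens as in Paulin (2015). The spectral bound of Chung et al. (2012) is linear in the mixing time, but has a prefactor that a direct application pays once per trajectory. Lemma C.1 has a linear dependence and no prefactor, and it follows from $1+x\le e^x$.

## 6 SKETCH OF PROOFS

Both errors are handled in the same way. We find a statistic whose exponential has mean at most one for each fixed $\theta$, and apply Markov's inequality on a net.

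**In-sample prediction error.** At a context $z$, the geometric mean $\sqrt{p^\star p_\theta}$ has total mass at most $e^{-K_\theta(z)/(16B)}$. After multiplication by $e^{K_\theta(z)/(16B)}$, it still has mass at most one. Its likelihood ratio against $p^\star$ therefore has mean at most one. If $\theta$ fitted the data as well as $\theta^\star$ while having a large in-sample error, this ratio would be exponentially large.

**Out-of-sample prediction error.** Let $g=K_\theta/(4B)$, and let $R_t$ be the conditional expectation of the remaining sum of $g$ at time $t$. The potential $u_t=2\Gamma+\mathbb ER_t-R_t$ stays in $[\Gamma,3\Gamma]$ and has drift $g(z_t)-\mathbb Eg(z_t)$. Because $g\ge0$, its *relative* drift is at most

$$\frac{g(z_t)}{\Gamma}-\frac{\mathbb Eg(z_t)}{3\Gamma}.$$

The potential starts with mean $2\Gamma$ and ends at exactly $2\Gamma$, so the sum of these terms is rarely very negative. Hence $\mathcal L(\theta)$ rarely exceeds $3\tilde{\mathcal L}(\theta)$ by much.

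## 7 CONCLUSION

The in-sample and out-of-sample bounds of YF follow from two elementary exponential inequalities on a single net. Temporal dependence enters only through the span $\Gamma$. Mixing, local mixing and coupling each bound this number, so each gives the rate $1/NT$ up to a logarithm.

## ORGANIZATION OF THE APPENDIX

- Appendix A contains the scalar inequality and sets up the net.
- Appendices B and C establish the main result, Theorems 4.1 and 4.2.
- Appendix D bounds the span in the settings of Theorems 4.4 and 4.6.

## A PRELIMINARY TOOLS

### A.1 Kullback-Leibler divergence

Both terms of $\ln p_\theta(a\mid z)=f_\theta(z)_a-\ln\sum_be^{f_\theta(z)_b}$ are $1$-Lipschitz functions of the logits in $\|\cdot\|_\infty$. Assumptions 3.1 and 3.2 therefore give

$$|\ln p_\theta(a\mid z)-\ln p_{\theta'}(a\mid z)|\le\min\{4B,\ 2L\|\theta-\theta'\|\}.\tag{2}$$

In particular, $0\le K_\theta\le4B$.

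**Lemma A.1.** *If $p,q$ are positive distributions on $[d]$ with $|\ln(p_a/q_a)|\le4B$ for all $a$, then*

$$\sum_a\sqrt{p_aq_a}\le\exp\Big(-\frac{\mathcal D_{\rm KL}(p\|q)}{16B}\Big).$$

*Proof.* Fix $a$, and let $v\ge w$ be the numbers $\sqrt{p_a},\sqrt{q_a}$ in decreasing order. Then $\ln\frac vw\le2B$ and $w\ln\frac vw\le v-w$, so

$$(p_a-q_a)\ln\frac{p_a}{q_a}=2(v-w)\Big[(v-w)\ln\frac vw+2w\ln\frac vw\Big]\le(4B+4)(v-w)^2\le8B(v-w)^2.$$

Summing over $a$ gives

$$\mathcal D_{\rm KL}(p\|q)+\mathcal D_{\rm KL}(q\|p)\le16B\Big(1-\sum_a\sqrt{p_aq_a}\Big).$$

Drop the second divergence, which is nonnegative, and use $1-x\le e^{-x}$. □

### A.2 Discretization

Fix a net $\mathcal N\subseteq\Theta$ as in Assumption 3.4, with $\epsilon=1/(LNT)$. Then $|\mathcal N|e^{-NT\rho}\le\delta/2$. By Markov's inequality and a union bound, any random variables $(X_\theta)_{\theta\in\mathcal N}$ satisfy

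$$\max_{\theta\in\mathcal N}\mathbb E\,e^{NTX_\theta}\le1\quad\Longrightarrow\quad\mathbb P\Big(\max_{\theta\in\mathcal N}X_\theta>\rho\Big)\le\frac\delta2.\tag{3}$$

Let $\bar\theta\in\mathcal N$ be a point nearest to $\hat\theta$. Up to a term independent of $\theta$, each of our three losses is an average of values $-\ln p_\theta(a\mid z)$, with weights independent of $\theta$. Equation (2) thus gives

$$|F(\bar\theta)-F(\hat\theta)|\le\frac2{NT}\le2\rho\qquad\text{for }F\in\{\hat{\mathcal L},\tilde{\mathcal L},\mathcal L\}.\tag{4}$$

## B PROOF OF THEOREM 4.1

For fixed $\theta$, define

$$q_\theta(a\mid z)=\sqrt{p^\star(a\mid z)\,p_\theta(a\mid z)}\;e^{K_\theta(z)/(16B)},\qquad X_\theta=\frac{\tilde{\mathcal L}(\theta)}{16B}-\frac{\hat{\mathcal L}(\theta)-\hat{\mathcal L}(\theta^\star)}2.$$

Equation (2) and Lemma A.1 give $\sum_aq_\theta(a\mid z)\le1$ for every $z$. Conditionally on the initial contexts,

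$$\mathbb E\,e^{NTX_\theta}=\mathbb E\prod_{t,n}\frac{q_\theta(x_t^{(n)}\mid z_t^{(n)})}{p^\star(x_t^{(n)}\mid z_t^{(n)})}=\sum_{x\in[d]^{N\times T}}\prod_{t,n}q_\theta(x_t^{(n)}\mid z_t^{(n)})\le1,$$

where we sum out the tokens of each trajectory from last to first.

By Equation (3), $X_{\bar\theta}\le\rho$ with probability at least $1-\delta/2$. By Equation (4) and the definition of $\hat\theta$, we also have $\hat{\mathcal L}(\bar\theta)-\hat{\mathcal L}(\theta^\star)\le2\rho$. Together these give

$$\tilde{\mathcal L}(\bar\theta)\le32B\rho.\tag{5}$$

Applying Equation (4) once more, $\tilde{\mathcal L}(\hat\theta)\le32B\rho+2\rho\le34B\rho$. □

## C PROOF OF THEOREM 4.2

**Lemma C.1.** *Let $g:\mathcal D^k\to[0,1]$ and $\mu_t=\mathbb Eg(z_t)$. For any initial law,*

$$\mathbb E\exp\Big(\frac1\Gamma\sum_{t=1}^T\Big(\frac{\mu_t}3-g(z_t)\Big)\Big)\le1.$$

*Proof.* Write $\mathbb E_t$ for expectation given $z_1,\dots,z_t$. For $1\le t\le T+1$, set

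$$R_t=\mathbb E_t\sum_{s=t}^Tg(z_s),\qquad u_t=2\Gamma+\mathbb ER_t-R_t.$$

The Markov property gives $R_t=(V_{T-t+1}g)(z_t)$, with $V_0g=0$. Hence $|R_t-\mathbb ER_t|\le\Gamma$, that is, $\Gamma\le u_t\le3\Gamma$.

Since $\mathbb E_tR_{t+1}=R_t-g(z_t)$ and $\mathbb ER_{t+1}=\mathbb ER_t-\mu_t$,

$$\mathbb E_tu_{t+1}=u_t+g(z_t)-\mu_t\le u_t\Big(1+\frac{g(z_t)}\Gamma-\frac{\mu_t}{3\Gamma}\Big)\le u_t\exp\Big(\frac{g(z_t)}\Gamma-\frac{\mu_t}{3\Gamma}\Big).$$

Therefore

$$u_t\exp\Big(\frac1\Gamma\sum_{s<t}\Big(\frac{\mu_s}3-g(z_s)\Big)\Big)$$

is a supermartingale. Compare its means at $t=T+1$ and $t=1$, using $u_{T+1}=2\Gamma=\mathbb Eu_1$. □

**From observed to fresh contexts.** Apply Lemma C.1 to $g=K_\theta/(4B)$ and multiply over the $N$ independent trajectories. This shows that $\mathbb E\,e^{NTY_\theta}\le1$ for

$$Y_\theta=\frac{\mathcal L(\theta)/3-\tilde{\mathcal L}(\theta)}{4B\Gamma}.$$

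By Equation (3) and Appendix B, with probability at least $1-\delta$ both $Y_{\bar\theta}\le\rho$ and Equation (5) hold. On that event, Equation (4) gives

$$\mathcal L(\hat\theta)\le\mathcal L(\bar\theta)+2\rho\le3\tilde{\mathcal L}(\bar\theta)+12\Gamma B\rho+2\rho\le(96B+12\Gamma B+2)\rho\le110\,\Gamma B\rho.$$

**From the span to the mixing time.** Let $\tau=\tau_{\rm mix}\ge1$. By Equation (1), every $h$ satisfies $\operatorname{osc}(Ph)\le\operatorname{osc}(h)$ and $\operatorname{osc}(P^\tau h)\le e^{-1}\operatorname{osc}(h)$. Thus $\operatorname{osc}(P^jg)\le e^{-\lfloor j/\tau\rfloor}$ whenever $0\le g\le1$, and

$$\Gamma\le\sum_{j\ge0}e^{-\lfloor j/\tau\rfloor}=\frac\tau{1-e^{-1}}\le2\tau.\qquad\square$$

## D PROOFS OF THEOREMS 4.4 AND 4.6

By Theorem 4.2, it suffices to bound $\Gamma$. Both hypotheses concern only pairs in $\mathcal X$. The next lemma passes from these pairs to all pairs.

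**Lemma D.1.** *Let $g:\mathcal D^k\to[0,1]$ and $h=\sum_{j=r}^{m-1}P^jg$, where $0\le r<m$. If $|h(z)-h(z')|\le\kappa$ for all $(z,z')\in\mathcal X$, then $\operatorname{osc}(h)\le2k(1+\kappa)$.*

*Proof.* Fix a token $a\in[d]$. The difference $h-Ph=P^rg-P^mg$ takes values in $[-1,1]$. Also, $Ph(z)$ is an average of values $h(zb)$, each of which is within $\kappa$ of $h(za)$. Hence $|h(z)-h(za)|\le1+\kappa$ for every $z$.

Appending $a$ to any context $k$ times produces $(a,\dots,a)$. Every value of $h$ is therefore within $k(1+\kappa)$ of $h(a,\dots,a)$. □

### D.1 Proof of Theorem 4.4

If $T=1$, then $\Gamma=1$. Suppose $T\ge2$, and let $r=\tilde\tau_{\rm mix}(1/T)$.

The newest token of a context is still in the window after $k-1$ steps. Two distinct contexts forming a pair in $\mathcal X$ thus have $(k-1)$-step laws at total variation distance $1$. It follows that $r\ge k$.

Let $0\le g\le1$ and $m\le T$. If $m\le r$, then $\operatorname{osc}(V_mg)\le r$. Otherwise, write $V_mg=V_rg+h$ with $h=\sum_{j=r}^{m-1}P^jg$. By Equation (1), each of the at most $T$ terms of $h$ changes by at most $1/T$ across a pair in $\mathcal X$. Lemma D.1 with $\kappa=1$ gives $\operatorname{osc}(h)\le4k$. Hence

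$$\Gamma\le r+4k\le5\,\tilde\tau_{\rm mix}(1/T).\qquad\square$$

### D.2 Proof of Theorem 4.6

Let $0\le g\le1$, $m\le T$ and $(z,z')\in\mathcal X$. Under the coupling of Assumption 4.5,

$$V_mg(z)-V_mg(z')=\mathbb E\sum_{j=0}^{m-1}\big[g(x_{j+1},\dots,x_{j+k})-g(y_{j+1},\dots,y_{j+k})\big].$$

Each summand lies in $[-1,1]$ and vanishes unless its window contains a mismatch. Each mismatch belongs to at most $k$ windows, so $|V_mg(z)-V_mg(z')|\le k\eta(T)$. Lemma D.1 with $r=0$ and $\kappa=k\eta(T)\ge1$ gives

$$\Gamma\le2k\big(1+k\eta(T)\big)\le4k^2\eta(T).\qquad\square$$
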